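# Advice Beats Randomization for File Allocation on Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the file allocation problem, an online algorithm maintains copies of data objects in a network so as to keep the congestion low. On a mesh with $n$ nodes and fixed dimension $d\ge2$, the best randomized competitive ratio is $\Theta(\log n)$. Böckenhauer, Geulen, Komm, and Unger stated, as an application of their conversion of advice into randomization, that the lower bound persists for algorithms with logarithmic advice.

We show that it does not, and we determine the true trade-off. With $b$ advice bits, for any $b$ above a constant multiple of $\log n$, the best competitive ratio is
$$\Theta\left(\log\left(2+\frac nb\right)+\frac{\log n}{\log\log n}\right).$$
No amount of advice that is sublinear in the input length removes the second term. The main tool is an online Steiner tree algorithm for meshes with arbitrary edge weights. Its analysis rests on a structure theorem: at most locations and scales, either the weights are spread evenly, or movement along some hyperplane is almost free.

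## 1 Introduction

An online algorithm must answer each request before it sees the next one, and its competitive ratio measures the resulting loss against an offline optimum. Advice complexity [7, 10, 11] asks how many bits of information about the input are needed to reduce this loss.

For many problems, a small amount of advice is worth no more than randomization. Blum and Burch [4] showed how to combine a fixed number of algorithms for a metrical task system. Böckenhauer, Geulen, Komm, and Unger [5] and, independently, Mikkelsen [18] obtained conversions for advice that grows slowly with the input length $T$.

The lower-bound application in [5] is file allocation on $d$-dimensional meshes with $n$ nodes. Here, Maggs, Meyer auf der Heide, Vöcking, and Westermann [17] gave a randomized $O(d\log n)$-competitive algorithm and a lower bound of $\Omega((\log n)/d)$. Theorem 9 of [5] asserts the same lower bound for $\log_2T$ advice bits. However, the conversion is proven for costs that add up over time, whereas the bound of [17] concerns the congestion, which is a maximum of such sums. For objectives of this kind, advice can be stronger than randomization, as is known from scheduling [8, 18].

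In this paper, we ask which ratio advice actually achieves for this problem. For fixed $d\ge2$ and $b\ge C_d\log n$ bits, the answer is $\Theta(\log(2+n/b)+\log n/\log\log n)$ (Theorems 4 to 6). In particular, $n$ bits, a number independent of the input, give a deterministic algorithm with ratio $O(\log n/\log\log n)$. This beats every randomized algorithm by a factor of order $\log\log n$, and it is optimal among algorithms with $o(T)$ advice. Hence Theorem 9 of [5] needs to be corrected; the conversion theorems of that paper are not affected. We consider unit bandwidths and objects of unit size, and we do not restrict running time.

The proof combines several known ideas. File allocation is related to online Steiner trees as in Bartal, Fiat, and Rabani [3]. Congestion is reduced to weighted total cost, as in Räcke [20], and the weights serve as advice, as in the scheduling algorithm of Lattanzi et al. [15]. The lower bounds use the instances of Maggs et al. [17] and of Alon and Azar [2].

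The new ingredient is Theorem 3. Arbitrary weights destroy the geometry of the mesh, and for general metrics the online Steiner tree ratio is logarithmic [13]. We show that one can nevertheless save a factor of $\log\log n$ if the offline tree is measured with a second weight function, of which only the total mass matters. To prove this, we combine the traveling salesman theorem of Jones [14] and Okikiolu [19] with a quantitative statement about weighted distances. That statement is inspired by Alberti's rank-one theorem [1, 9] and uses coarse differentiation [12, 16], but we prove it from scratch.

Section 2 contains the definitions and the two results that we use without proof. Section 3 studies weighted distances, and Section 4 gives the Steiner tree algorithm. In Section 5, we turn it into an algorithm with advice. Section 6 proves the matching lower bounds.

## 2 Preliminaries

The dimension $d\ge2$ is fixed. We write $x\lesssim y$ for $x=O(y)$, and all hidden constants depend only on $d$. The *mesh* has node set $\{0,\dots,m\}^d$, and its edge set $E$ joins the nodes at distance 1. We put $n=(m+1)^d$ and $c_n=\log n/\log\log n$, with binary logarithms.

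**Definition 1 (File Allocation).** There are finitely many objects, each starting with one copy at a known node. A request is a read or a write of an object by a node $u$. A read is served along a path from $u$ to a copy. A write is served along a tree containing $u$ and all copies. After a request, copies may be created along a tree that contains an old copy. Copies may be deleted for free as long as one remains. Each use of an edge adds 1 to its *load*. The cost of a solution is its *congestion*, the maximum load. The optimal cost is denoted by $\mathtt{Opt}$.

**Definition 2 (Advice).** An algorithm with $b(T)$ advice bits is a deterministic online algorithm that reads, on inputs of length $T$, at most $b(T)$ bits chosen with knowledge of the whole input. It is *$c$-competitive* if, for every input and suitable advice, its cost is at most $c\cdot\mathtt{Opt}+\alpha$, where $\alpha$ does not depend on the input.

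**Definition 3 (Steiner Strategy).** A *strategy* $S$ maps each sequence $\sigma$ of distinct nodes, called *terminals*, to a connected subgraph $S(\sigma)$ containing them. We require that $S(\sigma)\subseteq S(\sigma')$ if $\sigma$ is a prefix of $\sigma'$, and that $S(\sigma)$ has no edges if $\sigma$ has one terminal. A *randomized strategy* is a distribution over strategies.

We use two elementary facts. The first follows by induction over time.

**Fact 1.** The edges used for an object from a write until any later time contain a connected subgraph that includes the writer, the current copies, and all nodes that requested the object in this period. The start of the input may be treated as a write by the node holding the initial copy.

The *canonical path* between two nodes corrects their coordinates in the order $1,\dots,d$. Containing a given edge fixes $d-1$ coordinates of its endpoints, which gives the second fact.

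**Fact 2.** Choose two nodes independently and uniformly from two boxes with at least $s$ nodes per side. Their canonical path contains a given edge with probability at most $s^{1-d}$.

Cubes in $\mathbb R^d$ are axis-parallel. We denote the side of $Q$ by $r(Q)$ and the concentric cube of side $t\,r(Q)$ by $tQ$. For a finite union $\Gamma$ of segments, $|\Gamma|$ is its length. Let $\beta_\Gamma(Q)$ be the least $\beta$ such that $\Gamma\cap3Q$ lies within distance $\beta\,r(Q)$ of a line.

**Theorem 1 (Jones [14], Okikiolu [19]).** *If $\Gamma$ is connected, then $\sum_Q\beta_\Gamma(Q)^2r(Q)\lesssim|\Gamma|$, where $Q$ ranges over a dyadic grid.*

**Theorem 2 (Imase and Waxman [13]).** *In any metric space, joining each of $k\ge2$ points to the nearest earlier one costs $O(\log k)$ times the length of a shortest Steiner tree.*

## 3 Distances under an Arbitrary Weight

Let $f\colon\mathbb R^d\to(0,\infty)$ be continuous and have period $2m$ in each coordinate. The mean of a periodic function $g$ is $\langle g\rangle$. The *weight* of a polygonal path is the integral of $f$ along it. Let $\ell(x,y)$ be the weight of the segment from $x$ to $y$, and let $D(x,y)$ be the infimum of the weights of all paths from $x$ to $y$.

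Let $A$ be the least power of two with $A\ge16d$. Let $K\ge4A$ be a power of two that exceeds a sufficiently large constant. We use the parameters
$$\eta=K^{-d-4},\qquad\kappa=\eta/K,\qquad\gamma=\kappa^{d+2},\qquad\tau=\gamma^{36},$$
all of which are fixed powers of $K$.

Consider a cube $Q$ of side $r$. Its *children* are its $K^d$ subcubes of side $r/K$. Put $Q^*=AQ$, and let $f_Q$ be the average of $f$ over $5Q^*$. Define
$$w_Q(h)=\frac1r\operatorname*{avg}_{x\in Q^*}D(x,x+rh),\qquad w(Q)=\min_H\ \max_{h\in H,\ |h|\le1}w_Q(h),$$
where $H$ ranges over the hyperplanes through the origin. Thus $w(Q)$ is the price of moving along the cheapest hyperplane, and $w(Q)\lesssim f_Q$. The density $f_Q$ may fluctuate at every scale. Our aim is to show that $w$ rarely increases by much.

Fix a $\tau$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\lesssim\tau^{-d}$. For $u\in\mathcal U$ and $s>0$, let
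$$V_s(x)=\tfrac1s\big(D(x,x+su),\ \ell(x,x+su)\big)\in\mathbb R^2 .$$
Now put $s=\tau r$, partition $4Q^*$ into *cells* of side $s$, and define
$$X(Q,u)=\frac1r\operatorname*{avg}_{x\in4Q^*}\Big(\sum_{0\le i<1/\tau}D\big(x+isu,x+(i+1)su\big)-D(x,x+ru)\Big),$$
$$Y(Q,u)=\operatorname*{avg}_{\text{cells }R}\Big|\operatorname*{avg}_RV_s\Big|-\Big|\operatorname*{avg}_{4Q^*}V_s\Big| .$$
Both are nonnegative. The first measures how far lines are from being shortest paths, and the second how much the ratio of $D$ to $\ell$ varies. We call $Q$ *good* if $X(Q,u)+Y(Q,u)\le\tau^2f_Q$ for all $u\in\mathcal U$, and *bad* otherwise.

**Lemma 1.** *Let $B_j(x)=f_Q\mathbf 1[Q\text{ is bad}]$, where $Q$ has center $x$ and side $r_j=K^j/3$. For every $J$, we have $\sum_{j=1}^J\langle B_j\rangle\lesssim\tau^{-d-2}\langle f\rangle$.*

*Proof.* Fix $u$. Let $\varphi(s)$ be the mean of the first coordinate of $V_s$. Let $\Phi(s,t)$ be the mean of $|\operatorname{avg}_RV_s|$ over all positions of a cube $R$ of side $t$. Both lie in $[0,2\langle f\rangle]$.

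For an integer $k\ge1$, subdividing $R$ gives $\Phi(s,kt)\le\Phi(s,t)$. Moreover, $0\le V_{ks}(x)\le\frac1k\sum_{i<k}V_s(x+isu)$ in both coordinates, so $\Phi(ks,t)\le\Phi(s,t)$.

Averaged over the center of a cube of side $r$, the quantity $X$ equals $\varphi(\tau r)-\varphi(r)$, and $Y$ equals
$$\Phi(\tau r,\tau r)-\Phi(\tau r,4Ar)\le\Phi(\tau r,\tau r)-\Phi(Kr,Kr).$$
Since $\tau$ is a fixed power of $K$, the sums over $r=r_1,\dots,r_J$ telescope to $O(\langle f\rangle)$. The claim follows from $B_j\le\tau^{-2}\sum_u(X+Y)$. □

Next, we smooth at scale $\rho=\kappa r$. Fix a smooth probability density $\psi$ supported in the unit ball, let $\psi_\rho(z)=\rho^{-d}\psi(z/\rho)$, and put
$$\bar f(x)=\int\psi_\rho(z)f(x+z)\,dz,\qquad\bar D(x,y)=\int\psi_\rho(z)D(x+z,y+z)\,dz .$$
Let $I(x,y)$ be the average of $\bar f$ on the segment from $x$ to $y$. Then $|x-y|\,I(x,y)$ is the smoothing of $\ell$, so it is at least $\bar D(x,y)$. Also, $\bar D$ satisfies the triangle inequality, and
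$$|\nabla^i\bar f|\lesssim\kappa^{-d}\rho^{-i}f_Q\quad\text{on }4Q^*,\qquad i=0,1,2.\tag{1}$$
In a good cube, $\bar D$ factors into a function of the displacement and the average weight.

**Lemma 2.** *If $Q$ is good, there is a positively homogeneous function $N$ with $0\le N(a)\le|a|$ such that, for $x\in3Q^*$ and $|a|\le r$,*
$$\bar D(x,x+a)=N(a)\,I(x,x+a)+O(\kappa^{-d-1}\tau rf_Q).\tag{2}$$

*Proof.* Fix $u\in\mathcal U$. The vector $\operatorname{avg}_{4Q^*}V_s$ is a positive multiple of $(\theta_u,1)$ for some $\theta_u\in[0,1]$. For a cell $R$, let $V_R=\operatorname{avg}_RV_s$, and let $V_R^\parallel$ and $V_R^\perp$ be its components along and across this direction. The average of $|V_R|-V_R^\parallel$ is $Y(Q,u)$, the average of $|V_R|$ is $O(f_Q)$, and
$$(V_R^\perp)^2\le2|V_R|\,(|V_R|-V_R^\parallel).$$
By the Cauchy–Schwarz inequality, the average of $|V_R^\perp|$ is $O(\tau f_Q)$. Hence the function $G=(1,-\theta_u)\cdot V_s$ satisfies
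$$\sum_R\Big|\int_RG\Big|\lesssim\tau r^df_Q,\qquad\int_{4Q^*}|G|\lesssim r^df_Q .$$
Let $y$ be within distance $r$ of $3Q^*$. Approximating the kernel by a constant on each cell gives
$$\Big|\int\psi_\rho(z)G(y+z)\,dz\Big|\lesssim(\rho^{-d}\tau+\rho^{-d-1}s)\,r^df_Q\lesssim\kappa^{-d-1}\tau f_Q .$$
Let $k\le1/\tau$. Multiplying by $s$ and summing over $y=x+isu$, we obtain
$$\sum_{i<k}\bar D\big(x+isu,x+(i+1)su\big)=\theta_u\,ks\,I(x,x+ksu)+O(\kappa^{-d-1}\tau rf_Q).$$
The slack in the triangle inequality for $k$ steps is at most the slack for $1/\tau$ steps. So the left side differs from $\bar D(x,x+ksu)$ by $O(\kappa^{-d}rX(Q,u))$, which is within the error term.

For general $a\ne0$, choose $u\in\mathcal U$ nearest to $a/|a|$ by a fixed rule, and put $N(a)=\theta_u|a|$. With $k=\lfloor|a|/s\rfloor$, we have $|a-ksu|\le2\tau r$. By (1), both $\bar D(x,x+a)$ and $|a|\,I(x,x+a)$ are $O(\kappa^{-d-1}f_Q)$-Lipschitz in $a$. This proves (2). □

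The next lemma is a form of the law of refraction. If the weight has a gradient, then bending a line makes it cheaper, unless movement orthogonal to the gradient is free.

**Lemma 3.** *Let $Q$ be good, and let $|\nabla\bar f(x_0)|\ge\kappa f_Q/r$ for some $x_0\in2Q^*$. Then $N(h)\lesssim\gamma$ for every unit vector $h$ orthogonal to $\nabla\bar f(x_0)$.*

*Proof.* Move $x_0$ to the origin. Measure lengths in units of $\rho$, the function $\bar f$ in units of $\kappa^{-d}f_Q$, and $\bar D$ in units of their product. Put $t=\gamma^7$ and $\varepsilon=t^2$. On the unit ball, $\bar f$ and its first two derivatives are now $O(1)$, we have $|\nabla\bar f(0)|\ge\gamma$, and the error in (2) is $O(\tau\kappa^{-2})=O(t^5)$.

Since $\bar f\ge0$, a step of length $\Theta(\gamma)$ against the gradient shows that $\bar f(0)\gtrsim\gamma^2$. For $|v|\le3$, equation (2) gives $\bar D(0,\varepsilon v)=\varepsilon N(v)\bar f(0)+O(\varepsilon^2)$. As $\bar D$ is $O(1)$-Lipschitz,
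$$|N(v)-N(v')|\lesssim(|v-v'|+\varepsilon)/\gamma^2\qquad\text{for }|v|,|v'|\le3.\tag{3}$$

For $0\le k\le1/\varepsilon+1$, let
$$v_k=\gamma^3\frac{\nabla\bar f(0)}{|\nabla\bar f(0)|}+k\varepsilon h .$$
The number $g=\nabla\bar f(0)\cdot v_k\ge\gamma^4$ does not depend on $k$. By (3), the differences $\Delta_k=N(v_{k+1})-N(v_k)$ are $O(\varepsilon/\gamma^2)$.

For $1\le k\le1/\varepsilon$, apply the triangle inequality to the points $-tv_k$, $t\varepsilon h$, and $tv_k$. Using (2) and dividing by $t$, we get
$$2N(v_k)\,I(-tv_k,tv_k)\le N(v_{k+1})\,I(-tv_k,t\varepsilon h)+N(v_{k-1})\,I(t\varepsilon h,tv_k)+O(t^4).$$
Write $I_\pm=I(0,\pm tv_k)$, so that $2I(-tv_k,tv_k)=I_-+I_+$. Within distance $O(t)$ of the origin, $\partial_h\bar f=O(t)$. Replacing $t\varepsilon h$ by $0$ therefore changes the right side by $O(t^2\varepsilon)=O(t^4)$. Thus
$$0\le\Delta_kI_--\Delta_{k-1}I_++O(t^4).$$
Since $I_\pm=\bar f(0)\pm tg/2+O(t^2)$, it follows that
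$$\frac{tg}2(\Delta_k+\Delta_{k-1})\le\bar f(0)(\Delta_k-\Delta_{k-1})+O(t^4/\gamma^2).$$
Summed over $k=1,\dots,1/\varepsilon$, the right side telescopes to $O(t^2/\gamma^2)$. Hence
$$N(v_{1/\varepsilon})\le N(v_0)+O(\varepsilon/\gamma^2)+O(t/\gamma^6)\lesssim\gamma .$$
Finally, $|v_{1/\varepsilon}-h|=\gamma^3$, so (3) yields $N(h)\lesssim\gamma$. □

We call $Q$ *even* if it is good and $|\nabla\bar f|<\kappa f_Q/r$ throughout $2Q^*$. Let $\operatorname{err}(Q)=\eta f_Q$ if $Q$ is good, and $\operatorname{err}(Q)=K^df_Q$ if it is bad.

**Lemma 4.**

- (a) *If $Q$ is even, then $f$ has average $O(f_Q)$ on every cube in $Q^*$ of side at least $r/(2K)$.*
- (b) *If $Q$ is not even, then $w(Q)\lesssim\operatorname{err}(Q)$.*
- (c) *Every child $q$ of $Q$ satisfies $w(q)\le w(Q)+O(\operatorname{err}(Q))$.*

*Proof.* We always have $w(Q)\lesssim f_Q$ and $w(q)\lesssim f_q\le K^df_Q$. This settles bad cubes, so let $Q$ be good.

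The integral of a nonnegative function over a cube of side $t$ lies between the integrals of its smoothing over the concentric cubes of sides $t-2\rho$ and $t+2\rho$. For $t\ge r/(2K)$, these volumes agree up to a factor $1+O(\eta)$. Thus pointwise bounds on the smoothing carry over to averages, with this relative error.

Let $R\in\{Q,q\}$ and note that $R^*\subseteq Q^*$. For $x\in\frac32Q^*$ and $|h|\le1$, equation (2) gives
$$\bar D(x,x+r(R)h)/r(R)=N(h)\,I(x,x+r(R)h)+O(\kappa f_Q).\tag{4}$$

If $Q$ is even, then $\bar f=f_0+O(\kappa f_Q)$ on $2Q^*$, where $f_0\lesssim f_Q$ is the average of $\bar f$ there. This proves (a). By (4), $w_R(h)=N(h)f_0+O(\eta f_Q)$ for both choices of $R$, which proves (c).

If $Q$ is not even, Lemma 3 and (1) give a hyperplane on which (4) is $O(\gamma\kappa^{-d}f_Q+\kappa f_Q)=O(\eta f_Q)$. So $w(Q)$ and $w(q)$ are both $O(\eta f_Q)$, which proves (b) and (c). □

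## 4 Steiner Trees in Weighted Meshes

We first construct a connected set in $\mathbb R^d$ and round it to the mesh afterwards.

Let $J$ be minimal with $r_J>m$. Take nested grids of half-open cubes with sides $r_0,\dots,r_J$, shifted by a common uniform vector from $[0,r_J)^d$. Cubes of side $r_j$ have *level* $j$. We declare all cubes of level $J$ bad; Lemmas 1 and 4 remain valid. Every cube $Q$ receives an independent uniform point $\xi_Q\in Q$, its *portal*. The *spine* of $Q$ is the segment of length $2d\,r(Q)$ centered at $\xi_Q$ and orthogonal to a hyperplane that attains $w(Q)$.

Let $z_0$ be the first terminal. For a later terminal $z$, let $U(z)$ be the largest grid cube $U$ with $z\in U$ and $z_0\notin3U$. It exists since $r_0=1/3$, and its level is below $J$. The arrival of $z$ *activates* all cubes $Q$ with $z\in Q\subseteq U(z)$. The first terminal of $U(z)$ is called a *leader*. For an active cube $Q$, we write $z_1$ for its first terminal and $q_1$ for the child containing $z_1$. To *link* a point to a set means to buy a path to that set whose weight is at most twice the $D$-distance.

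**Algorithm 1 (Spines and Tracks).** When a terminal $z\ne z_0$ arrives:

1. If $z$ is a leader, link it to the set consisting of $z_0$ and the earlier leaders.
2. Buy the segment from $z$ to the portal of its cube of level 0.
3. For each $Q$ of positive level with $z\in Q\subseteq U(z)$, and $r=r(Q)$:
   - (a) If $z=z_1$, buy the spine of $Q$.
   - (b) If $Q$ is even and $z$ is its first terminal with $|z-z_1|\ge r/K$, buy the *track* of $Q$. This is the segment of length $2dr$ centered at $\xi_{q_1}$ and parallel to $z-z_1$.
   - (c) If $z$ is the first terminal of a child $q$, link $\xi_q$ to the union of the spine, the track (if bought), and the portals of the previously activated children.

Each terminal $z$ gets connected to the portal of $U(z)$, hence to a leader, and hence to $z_0$. So the bought set is connected and contains all terminals.

Let $\Gamma$ be any connected subgraph of the mesh containing the terminals, viewed as a union of segments. We call $Q$ *flat* if $\beta_\Gamma(Q)\le K^{-2}$.

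**Lemma 5.** *Fix the grids. For an active cube $Q$ of positive level and side $r$, the expected weight bought for $Q$ in step 3 is*
$$O\big(rf_Q+K^dr\operatorname{err}(Q)+K^dr\,w(Q)\,\mathbf 1[Q\text{ is not flat}]\big).$$

*Proof.* Each point of the spine is uniform in a translate of $Q$ inside $Q^*$. So the spine has expected weight $O(rf_Q)$. Each point of the track is uniform in a translate of $q_1$ inside $Q^*$, so Lemma 4(a) gives the same bound for the track. It remains to bound the links.

Let $\Pi$ be the orthogonal projection onto the hyperplane attaining $w(Q)$. The point $\xi_q+\Pi(\xi_Q-\xi_q)$ lies on the spine. The expected distances of all $K^d$ child portals to the spine therefore sum to at most
$$K^dr^{-2d}\int_{[-r,r]^d}\int_QD(x,x+\Pi y)\,dx\,dy\lesssim K^dr\,w(Q).$$
For the last step, split $\Pi y$ into $d$ equal parts, each of length at most $r$. This proves the lemma if $Q$ is not flat. By Lemma 4(b), it also does so if $Q$ is not even.

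Now let $Q$ be even and flat. Suppose that $\xi,\xi'$ are independent and uniform in cubes inside $Q^*$ of side at least $r/K$. Condition the point $(1-t)\xi+t\xi'$ on the endpoint with the smaller coefficient. It is then uniform in a cube inside $Q^*$ of side at least $r/(2K)$. By Lemma 4(a),
$$\mathbf E[\ell(\xi,\xi')]\lesssim f_Q\cdot\sup|\xi-\xi'|.\tag{5}$$
In particular, the link of $q_1$ costs $O(rf_Q)$, since it may end at $\xi_Q$.

Let $q\ne q_1$ be an active child with first terminal $z$. If $|z-z_1|<r/K$, put $\xi'=\xi_{q_1}$. Otherwise the track has been bought, say on arrival of $z_2$. The points $z,z_1,z_2$ are within $r/K^2$ of a common line, and $|z_2-z_1|\ge r/K$. So $z$ is within $O(r/K)$ of the line through $z_1$ and $z_2$. Let $a$ be the projection of $z-z_1$ onto the direction of this line, and put $\xi'=\xi_{q_1}+a$. This point lies on the track.

In both cases, $\xi'$ is an admissible end of the link and $|\xi_q-\xi'|\lesssim r/K$. By (5), the link costs $O(rf_Q/K)$ in expectation. A flat cube has only $O(K)$ active children, which completes the proof. □

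For edge weights $\lambda\colon E\to\mathbb R_{\ge0}$, let $\lambda(\Gamma)$ be the weight of a subgraph and $\|\lambda\|$ the total weight.

**Theorem 3.** *For every $\lambda$, there are a randomized strategy and weights $\lambda'\colon E\to\mathbb R_{\ge0}$ with $\|\lambda'\|\lesssim c_n\|\lambda\|$ such that*
$$\mathbf E[\lambda(S(\sigma))]\le\lambda'(\Gamma)$$
*for every terminal sequence $\sigma$ and every connected subgraph $\Gamma$ containing it.*

*Proof.* We may assume that $\lambda\ne0$ and that $\sigma$ has at least two terminals.

*Rounding.* Let $\pi$ fold the lattice $\mathbb Z^d$ onto the mesh by reflections. It has period $2m$ and maps edges to edges. Put
$$f(x)=\frac{\|\lambda\|}n+\sum_{\text{lattice edges }e}\lambda(\pi e)\max\{0,\ d+2-\operatorname{dist}(x,e)\}.$$
Let $\hat f(e)$ be the maximum of $f$ within distance $d$ of $e$. Both $(2m)^d\langle f\rangle$ and $\sum_{e\in E}\hat f(e)$ are $O(\|\lambda\|)$.

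Run Algorithm 1 with this $f$. Take all edges of the closed unit lattice cubes that meet the bought set, and let $S(\sigma)$ be their image under $\pi$. This defines a randomized strategy. The bought set is connected and has diameter at least 1. It therefore has length at least $1/2$ within distance $d+1$ of each edge taken. Hence $\lambda(S(\sigma))$ is at most twice the bought weight.

*Steps 1 and 2.* Each $U(z)$ is a child of a cube $R$ with $z_0\in3R$, and there are $O(1)$ such cubes per level. So there are $O(JK^d)$ leaders. By Theorem 2, step 1 costs $O(\log(JK))\sum_{e\in\Gamma}\hat f(e)$. Step 2 costs $O(1)\sum_{e\in\Gamma}\hat f(e)$, since every terminal is incident to an edge of $\Gamma$.

*Step 3.* We claim that every grid cube $R$ satisfies
$$\sum_{Q\subseteq R\text{ not flat}}r(Q)\lesssim K^4\,|\Gamma\cap5R|.\tag{6}$$
If $\Gamma\subseteq5R$, this follows from Theorem 1. Otherwise, every component of $\Gamma\cap5R$ that meets $3R$ has length at least $r(R)$. Joining these components by segments gives a connected set of length $O(|\Gamma\cap5R|)$ that contains $\Gamma\cap3R$. Theorem 1 for this set gives (6).

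By Lemma 4(c), and since level $J$ is bad, $w(Q)\lesssim\sum_{R\supseteq Q}\operatorname{err}(R)$. An active cube $Q$ also satisfies $|\Gamma\cap5Q|\ge r(Q)$, because $\Gamma$ meets $Q$ and leaves $3Q$. We sum Lemma 5 over the active cubes and apply (6). As $\eta K^{d+4}=1$, the expected weight of step 3 for fixed grids is at most a constant times
$$\sum_Rg_R\,|\Gamma\cap5R|,\qquad g_R=\big(1+K^{2d+4}\mathbf 1[R\text{ is bad}]\big)f_R,$$
where $R$ ranges over the levels $1,\dots,J$. The required inequality thus holds for a constant multiple of
$$\lambda'(e)=\log(JK)\,\hat f(e)+\mathbf E\Big[\sum_Rg_R\,|e\cap5R|\Big],$$
with the expectation taken over the shift. These weights depend on neither $\sigma$ nor $\Gamma$.

*Total weight.* Let $R_x$ be the cube of side $r_j$ centered at $x$. Level $j$ contributes
$$r_j^{-d}\int_{\mathbb R^d}g_{R_x}\sum_{e\in E}|e\cap5R_x|\,dx$$
to $\|\lambda'\|$. The function $x\mapsto g_{R_x}$ is periodic, and the translates of $E$ by periods are disjoint. The lattice edges have total length $O(r_j^d)$ in $5R_x$. Folding the integral into one period therefore bounds the contribution by $O((2m)^d\langle g_{R_x}\rangle)$. By Lemma 1,
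$$\|\lambda'\|\lesssim\big(\log(JK)+J+K^{2d+4}\tau^{-d-2}\big)\|\lambda\|\lesssim(J+K^C)\|\lambda\|$$
for a constant $C$. Choose the least admissible $K$ with $K^C\ge\sqrt{\log n}$. Then $K^C\lesssim\sqrt{\log n}$ and $J\lesssim c_n$. □

## 5 From Weights to Advice

A *workload of width $\omega$* is a list $\sigma_1,\dots,\sigma_P$ of sequences, each with at least two terminals, that are contained in connected subgraphs $\Gamma_1,\dots,\Gamma_P$ using every edge at most $\omega$ times in total. Note that $P\le\omega|E|$. The *load* of a randomized strategy on this workload is $\max_e\sum_i\mathbf{Pr}[e\in S(\sigma_i)]$.

We first show that a single weight vector suffices for each workload. The argument is the classical one for the existence of equilibrium prices.

**Lemma 6.** *There is a family of $2^{O(n\log n)}$ randomized strategies such that, on every workload of width $\omega$, one of them has load $O(c_n\omega)$.*

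*Proof.* For a probability vector $p$ on $E$, draw $\zeta$ uniformly from $[0,1)$, put $\lambda(e)=\lceil|E|p_e+\zeta\rceil$, and use the strategy of Theorem 3. Fix a workload and let $y_e(p)=\sum_i\mathbf{Pr}[e\in S(\sigma_i)]$. Since $\lambda\ge|E|p$ and $\|\lambda\|\le3|E|$,
$$p\cdot y(p)\le\frac1{|E|}\,\mathbf E\Big[\sum_i\lambda'(\Gamma_i)\Big]\le\frac\omega{|E|}\,\mathbf E\big[\|\lambda'\|\big]\lesssim c_n\omega .$$
Replacing $p$ by $p'$ changes $\lambda$ with probability at most $|E|\,\|p-p'\|_1$. Hence
$$|y_e(p)-y_e(p')|\le\omega|E|^2\|p-p'\|_1.$$

Map $p$ to the point of the simplex nearest to $p+y(p)$. By Brouwer's theorem, this map has a fixed point $p$. There, $y(p)\cdot(p'-p)\le0$ for all $p'$ in the simplex, so $\max_ey_e(p)\le p\cdot y(p)$.

Rounding $p$ to a probability vector whose entries are multiples of $|E|^{-3}$ increases the load by at most $\omega$. There are $2^{O(n\log n)}$ such vectors. □

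To reduce the advice, we apply Lemma 6 to a coarser mesh and use the access tree of [17] on the finer scales.

**Lemma 7.** *For every $b$ above a suitable constant, there is a family of at most $2^b$ randomized strategies such that, on every workload of width $\omega$, one of them has load $O\big((\log(2+n/b)+c_n)\,\omega\big)$.*

*Proof.* Halve the mesh recursively in all coordinates, as evenly as possible, until the boxes are single nodes. The boxes of depth $t$, called *blocks*, form a mesh with $n'=2^{td}$ nodes, provided that $2^t\le m+1$. Choose the largest such $t$ for which the family of Lemma 6 has at most $2^b$ members. Then $n'\gtrsim\min\{n,b/\log n\}$. So there are $O(\log(2+n/b)+\log\log n)$ depths greater than $t$.

Give every box an independent uniform representative node. Run a strategy of Lemma 6 on the blocks that contain terminals. Realize each edge it buys by the canonical path between the two representatives. In addition, once a box of depth greater than $t$ contains some but not all terminals, buy the canonical path from its representative to that of its parent. The result is connected and contains all terminals.

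Let the blocks have side $\Theta(k)$. The induced workload on the blocks has width $O(\omega k^{d-1})$. For a suitable member of the family, each coarse edge is thus bought $O(c_n\omega k^{d-1})$ times in expectation. Only $O(1)$ coarse edges can affect a given edge of the mesh. By Fact 2, they contribute $O(c_n\omega)$ to its load.

A box of side $\Theta(s)$ separates the terminals of $\sigma_i$ only if $\Gamma_i$ crosses its boundary. This happens for $O(\omega s^{d-1})$ indices $i$. The corresponding paths stay in the parent box. By Fact 2, each depth therefore contributes $O(\omega)$. □

**Theorem 4.** *There is a constant $C_d$ such that, for every $b\ge C_d\log n$, some deterministic algorithm with $b$ advice bits has congestion at most*
$$O\big(\log(2+n/b)+c_n\big)\cdot\mathtt{Opt}+3|E| .$$

*Proof.* A *phase* of an object runs from a write, or the start of the input, through the next write, or the end of the input. Its terminals are the opening writer, followed by the other nodes that request the object, in order of first appearance. Number the phases with at least two terminals, over all objects, in the order in which their second terminals appear. Each use of an edge by an optimal solution belongs to at most two phases. By Fact 1, the numbered phases form a workload of width $\omega=2\,\mathtt{Opt}$.

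A strategy $S$ serves a phase as follows. Copies are kept on a tree $H$, initially just the opening writer. For a request from $z$, take a path in the current graph $S(\sigma)$ from $z$ to the first node of $H$ it meets. A read is served along this path, which then receives copies and is added to $H$. The closing write is served along $H$ and the path; afterwards, the object is copied to $z$ and all other copies are deleted. Only edges of $S(\sigma)$ are used, each at most three times.

It remains to remove the randomness. We use sampling, as in [6], and pairwise independence. Take the family of Lemma 7 for $b/2$ and a prime $W\in[|E|^5,2|E|^5]$. For each member $\mu$ of the family, fix strategies $S_0,\dots,S_{W-1}$ such that, for all $\sigma$ and $e$,
$$\frac1W\,|\{j:e\in S_j(\sigma)\}|\le\mathbf{Pr}_\mu[e\in S(\sigma)]+\frac1{|E|}.$$
Independent samples from $\mu$ achieve this with positive probability, by Hoeffding's inequality and a union bound over at most $n^{n+1}|E|$ pairs $(\sigma,e)$.

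The advice consists of $\mu$ and two residues $j_0,j_1$ modulo $W$, which fit into $b$ bits. Phase $i$ is served with strategy number $j_0+ij_1\bmod W$. Let $Z_e$ be the number of phases whose subgraph contains $e$.

Choose $\mu$ by Lemma 7, and let $L$ be its load plus $\omega$. For uniform $j_0,j_1$, grouping the phases by $i\bmod W$ writes $Z_e$ as a sum of pairwise independent variables in $[0,\lceil P/W\rceil]$. Its mean is at most $L$, so its variance is at most $\lceil P/W\rceil L\le(\omega/|E|+1)L$. Therefore
$$\mathbf E\big[\max_eZ_e\big]\le L+\Big(\sum_e\operatorname{Var}Z_e\Big)^{1/2}\le L+\sqrt{(\omega+|E|)L}\le2L+|E| .$$
Some pair $j_0,j_1$ achieves this bound, and the congestion is at most $3\max_eZ_e$. □

The algorithm can postpone reading its advice until $2^b$ requests have arrived, and serve the phases numbered before then with an arbitrary strategy. This changes only the additive constant. It then reads at most $\log_2T$ bits for every $T$, so the case $b=n$ contradicts Theorem 9 of [5].

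That theorem is not restored by taking the total load as the cost. For $\lambda\equiv1$, a large constant $f$ may be used in the proof of Theorem 3. All cubes below level $J$ are then good, so $\lambda'(e)\lesssim c_n$ for every edge. Hence, for each input, one of $W$ strategies sampled as above has total load $O(c_n)$ times the optimal total load.

## 6 Lower Bounds

Both lower bounds use a single object. The first rests on a version of the routing instance of Maggs et al. [17], which we include for completeness.

**Lemma 8.** *Consider a submesh with $k$ nodes per side, where $k\ge8$ is a power of two. For every $M\in\mathbb N$, there are request sequences $\delta_v$, one for each node $v$ of the submesh, with the following properties.*

- (a) *For uniform $v$, any deterministic online algorithm, started in any state, incurs expected congestion $\Omega(M\log k)$ on $\delta_v$.*
- (b) *Each $\delta_v$ can be served with load at most $M+O(k^d)$ on the edges of the submesh and $O(k^d)$ on all others.*

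*Proof.* There is one stage for each $s=k,k/2,\dots,8$. Let $B_s$ be the dyadic box with $s$ nodes per side that contains $v$, with local coordinates $0,\dots,s-1$. Consider the nodes $x$ with $x_1=s/2$ and $s/4\le x_i<s/2$ for $i\ge2$. Pair each with the node $x'$ obtained by increasing $x_2$ by $s/4$. For each pair, repeat $M$ times a write at $x$ and a read at $x'$.

By Fact 1, each repetition uses a path from $x$ to $x'$, whose first $s/4$ nodes lie in $B_s$. Define the load of a node as the total load of its edges. The stage adds at least $M(s/4)^d$ to the total node load in $B_s$. Given the requests so far, $v$ is uniform in $B_s$. So its expected load grows by at least $M4^{-d}$ per stage, which proves (a).

For (b), keep a single copy at $x$ while its pair is active. Changing pairs costs $O(k^d)$ per edge in total. To route a read, move $x_2-s/4+1$ steps from $x$ along the first axis, towards the half of $B_s$ not containing $v$. Then move $s/4$ steps along the second axis, and return along the first axis to $x'$. The paths of one stage are edge-disjoint. Their edges lie in $B_s$ but not in $B_{s/2}$, so different stages are edge-disjoint as well. □

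For $k=\Theta(m)$ and $M\to\infty$, this recovers the lower bound $\Omega(\log n)$ for randomized algorithms, with any additive constant. For advice, we repeat the instance in disjoint submeshes.

**Theorem 5.** *Every algorithm with $b\ge1$ advice bits has competitive ratio $\Omega(\log(2+n/b))$.*

*Proof.* We may assume that $n/b$ exceeds a large constant. Let $k\ge8$ be the largest power of two with $(b+1)k^{2d}\le n/2^d$. The mesh contains at least $(b+1)k^d$ disjoint submeshes with $k$ nodes per side.

View the algorithm as $2^b$ deterministic algorithms, and treat the submeshes one after another. In each, Lemma 8(a) shows that every surviving algorithm incurs congestion $\Omega(M\log k)$ on at least one of the $k^d$ sequences. Append a sequence that defeats at least a $k^{-d}$ fraction of the survivors. At the end, at most $2^b\exp(-b-1)<1$ algorithms survive. By Lemma 8(b), $\mathtt{Opt}\le M+O(n)$. Letting $M\to\infty$ proves the claim. □

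The second bound translates the Steiner tree instance of Alon and Azar [2] at random, so that the offline load is spread evenly. We then repeat it in time, following Mikkelsen [18].

**Theorem 6.** *Every algorithm with $o(T)$ advice bits has competitive ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Assume that $m$ is large, and let $L\ge2$ be maximal with $L^{2L}\le m/16$. Then $L=\Theta(c_n)$. Put
$$s_L=\lfloor m/(2L^{2L})\rfloor,\qquad s_i=L^{2(L-i)}s_L,\qquad h=s_0\in[m/4,m/2].$$
A *round* begins with a write at a uniform node $o\in\{0,\dots,h-1\}^d$. It takes place in the plane through $o$ spanned by the first two axes, with coordinates relative to $o$. Let $y_0=0$. In stage $i=1,\dots,L$, choose $y_i$ uniformly from $\{y_{i-1}+ks_i:1\le k\le L\}$, and issue reads at $(ts_i,y_i)$ for $0\le t<L^{2i}$. Since $y_L-y_i\le2Ls_{i+1}$ for $i<L$, all these nodes lie in the mesh.

*Online cost.* Fix a deterministic algorithm and the history before the round. Let $F_i$ be the set of edges used in the round until the end of stage $i$. To each possible value of $y_i$, assign the edges whose endpoints have second coordinate at distance less than $s_i/2$ from it. These $L$ strips are disjoint. So the chosen strip contains at most $|F_{i-1}|/L$ old edges in expectation.

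By Fact 1, each reader of stage $i$ is connected to $o$ in $F_i$. This requires at least $s_i/4$ edges at distance less than $s_i/2$ from the reader. These edge sets are disjoint, so $F_i$ has at least $h/4$ edges in the chosen strip. Hence
$$\mathbf E|F_i|\ge(1-1/L)\,\mathbf E|F_{i-1}|+h/4,\qquad\text{and so}\qquad\mathbf E|F_L|\ge Lh/8 .$$

Now take $M$ independent rounds, with the mesh fixed. By Azuma's inequality, the total load is at least $MLh/16$, except with probability exponentially small in $M$. There are only $2^{o(M)}$ advice strings. With probability tending to 1, all of them therefore lead to congestion at least
$$\frac{MLh}{16|E|}\gtrsim MLh^{1-d}.$$

*Offline cost.* Keep one copy at the previous writer between rounds. Serve the write along the canonical path, and move the copy to $o$ along the same path. Then place copies on the row $\{0,\dots,h\}\times\{y_L\}$ and on the vertical segments that join $o$ and all readers to it. This tree has at most
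$$h+\sum_{i<L}L^{2i}\cdot2Ls_{i+1}=3h$$
edges, and it makes all reads free.

Since $o$ is uniform, a given edge lies in the tree with probability at most $3h^{1-d}$. Together with Fact 2, its expected load is at most $5h^{1-d}$ in each round after the first. The loads of non-adjacent rounds are independent. By Chebyshev's inequality, $\mathtt{Opt}\le6Mh^{1-d}$ with probability tending to 1.

For large $M$, some input satisfies both bounds. Letting $M\to\infty$ gives a ratio of $\Omega(L)$. □

Theorems 4, 5, and 6 together give the trade-off stated in the abstract.
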